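# Attention Overload: A Short Proof of the Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Cattaneo, Cheung, Ma, and Masatlioglu that a choice rule has an attention overload representation with preference $\succ$ exactly when it satisfies $\succ$-Regularity. Each alternative is assigned an interval, and it is considered when a single uniform draw falls in that interval. Attention frequencies and choice probabilities can then be read off as lengths. The proof covers arbitrary collections of menus, zero choice probabilities, and an outside option. The resulting attention rule uses at most $2|S|-1$ consideration sets in a menu $S$, a bound that cannot be lowered when attention frequencies are prescribed.

## 1 Introduction

This paper revisits the behavioral characterization of the Attention Overload Model (AOM) of Cattaneo, Cheung, Ma, and Masatlioglu (2026), henceforth CCMM. In that model, a decision maker notices a random subset of the menu and picks her favorite item from it. The one restriction is that adding items to the menu never makes a given item more likely to be noticed. Theorem 1 of CCMM shows that a preference $\succ$ can explain the data in this way if and only if a family of inequalities, called $\succ$-Regularity, holds. Their results on revealed preference rest on this theorem.

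Other models of random attention, such as those of Manzini and Mariotti (2014) and Cattaneo, Ma, Masatlioglu, and Suleymanov (2020), specify or restrict the probability of each consideration set. AOM restricts only marginals. The work in its characterization therefore lies in building a random set with given marginals whose best element has a given distribution. The simplest earlier solution known to us is in the September 2026 version of CCMM (Section SA-2.1). It draws the chosen item first and then adds each inferior item independently, with a conditional probability calibrated to match the marginal.

Our first contribution is a construction that needs no calibration. Picture the people who face a menu standing in a line, with those who chose better items in front. The choosers of $a$ form a block. Let them notice $a$, and if $a$ needs more attention, let the people just ahead of the block notice it too. No choice changes, because those people already have something better. $\succ$-Regularity says precisely that there are enough people ahead.

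Our second contribution is a by-product. The representation uses at most $2|S|-1$ consideration sets in a menu $S$, whereas independent inclusion can use all $2^{|S|}-1$.

The argument draws on several sources. The theorem, the necessity argument, and the choice of target marginals are due to CCMM. Laying probabilities end to end on the unit interval is the standard quantile construction. It underlies the progressive representation of Filiz-Ozbay and Masatlioglu (2023), and CCMM use it for a Gaussian approximation (Section SA-4.1). Realizing inclusion probabilities with intervals and one random start is the idea of systematic sampling (Madow, 1949). What we add is the observation that stretching each quantile interval toward the better alternatives produces the required marginals and leaves every choice intact.

Section 2 states the model, proves the characterization, and compares the two constructions. Section 3 concludes. The Appendix proves two supplementary results, neither of which is used for the characterization.

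## 2 Choice under Attention Overload

Let $X$ be a finite set and $\mathcal D$ any collection of nonempty subsets of $X$, called menus. A *choice rule* $\pi$ assigns to each $S\in\mathcal D$ a probability distribution $\pi(\cdot|S)$ on $S$. An *attention rule* $\mu$ assigns to each $S\in\mathcal D$ a probability distribution $\mu(\cdot|S)$ on the nonempty subsets of $S$, called consideration sets. A *preference* $\succ$ is a strict linear order on $X$, and $b\succeq a$ means that $b\succ a$ or $b=a$. The following notions are from CCMM.

**Definition 1** (Attention Frequency). The *attention frequency* of $a$ in $S$ is the probability that $a$ is considered: $\phi_\mu(a|S)=\sum_{C\subseteq S:\,a\in C}\mu(C|S)$.

**Assumption 1** (Attention Overload). If $a\in T\subseteq S$ and both menus are in $\mathcal D$, then $\phi_\mu(a|S)\le\phi_\mu(a|T)$.

**Definition 2** (AOM Representation). A pair $(\succ,\mu)$ is an *AOM representation* of $\pi$ if $\mu$ satisfies Assumption 1 and, whenever $a\in S\in\mathcal D$,
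$$
\pi(a|S)=\sum_{C\subseteq S:\ a\text{ is }\succ\text{-best in }C}\mu(C|S).
$$

### 2.1 Behavioral Characterization

Fix a preference $\succ$. For $a\in S\in\mathcal D$, write
$$
F(a|S)=\sum_{b\in S:\ b\succeq a}\pi(b|S)
$$
for the probability of choosing $a$ or something better. In the notation of CCMM, this is $\pi(U_\succeq(a)|S)$.

**Axiom 1** ($\succ$-Regularity). If $a\in T\subseteq S$ and both menus are in $\mathcal D$, then $\pi(a|S)\le F(a|T)$.

To see that the axiom is necessary, let $(\succ,\mu)$ represent $\pi$. If $a$ is chosen, it was considered. If $a$ is considered, the choice is at least as good as $a$. So, in every menu,
$$
\pi(a|S)\le\phi_\mu(a|S)\le F(a|S).\tag{1}
$$
For $a\in T\subseteq S$, Assumption 1 then gives $\pi(a|S)\le\phi_\mu(a|S)\le\phi_\mu(a|T)\le F(a|T)$.

**Theorem 1** (Characterization; CCMM). *For every choice rule $\pi$ and preference $\succ$, an AOM representation $(\succ,\mu)$ of $\pi$ exists if and only if $\succ$-Regularity holds.*

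*Proof.* Only sufficiency remains. Let $q(a|S)=\max\{\pi(a|R):S\subseteq R\in\mathcal D\}$. Draw $u$ uniformly from $(0,1]$, and let $\mu(\cdot|S)$ be the distribution of the consideration set
$$
\big\{a\in S:\ F(a|S)-q(a|S)<u\le F(a|S)\big\}.\tag{2}
$$

*Attention.* By $\succ$-Regularity, $q(a|S)\le F(a|S)$. So the interval in (2) lies in $(0,1]$, and $a$ is considered with probability $q(a|S)$. Enlarging $S$ only removes terms from the maximum defining $q$, so Assumption 1 holds.

*Choice.* The blocks $\big(F(a|S)-\pi(a|S),\,F(a|S)\big]$, for $a\in S$, partition $(0,1]$. Suppose $u$ is in the block of $a$. Then $a$ is considered, because $q(a|S)\ge\pi(a|S)$. No $b\succ a$ in $S$ is considered, because $F(b|S)\le F(a|S)-\pi(a|S)<u$. Hence the set (2) is never empty, and $a$ is its best element exactly on a block of length $\pi(a|S)$. ∎

CCMM note that the theorem also holds when the consideration set may be empty, in which case an outside option is chosen. The proof above covers this variant. If the inside choice probabilities sum to $s\le1$, the blocks partition $(0,s]$ and the set (2) is empty exactly when $u>s$. The outside option thus receives its observed probability $1-s$. Every other step, including necessity, is unchanged.

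**Example 1.** Take the data in Example 1 of CCMM, with $a\succ b\succ c\succ d$. Each cell shows the choice probability, followed by the interval in (2).

| Menu | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| $\{a,b,c,d\}$ | 0.05; (0, 0.05] | 0.1; (0.05, 0.15] | 0.1; (0.15, 0.25] | 0.75; (0.25, 1] |
| $\{a,b,c\}$ | 0.8; (0, 0.8] | 0.2; (0.8, 1] | 0; (0.9, 1] | – |
| $\{b,c,d\}$ | – | 0.7; (0, 0.7] | 0.3; (0.7, 1] | 0; (0.25, 1] |
| $\{a,b\}$ | 0.9; (0, 0.9] | 0.1; (0.8, 1] | – | – |

In the menu $\{b,c,d\}$, the consideration sets are $\{b\}$, $\{b,d\}$, and $\{c,d\}$, with probabilities $0.25$, $0.45$, and $0.3$. Alternative $d$ is never chosen there, yet it is considered with probability $0.75$, as its choice probability in the largest menu requires. ▲

### 2.2 Revealed Attention

The proof used only three properties of $q$. Call a function $\psi(a|S)$, defined for $a\in S\in\mathcal D$, *admissible* if $\psi\ge\pi$, $\psi\le F$, and $\psi(a|S)\le\psi(a|T)$ for all menus with $a\in T\subseteq S$. Putting $\psi$ in place of $q$ recovers Theorems 2 and 3 of CCMM, together with the closing remark of their Section SA-2.1.

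**Corollary 1** (Revealed Attention). *The attention frequencies of the AOM representations of $\pi$ with preference $\succ$ are exactly the admissible functions. Under $\succ$-Regularity, the smallest is $q$ and the largest is $\bar q(a|S)=\min\{F(a|T):T\in\mathcal D,\ a\in T\subseteq S\}$.*

The set (2) changes only when $u$ crosses an endpoint of an interval, so few consideration sets occur.

**Proposition 1** (Number of Consideration Sets). *Every admissible $\psi$ is the attention frequency of a representation $(\succ,\mu)$ that gives positive probability to at most $2|S|-1$ subsets of each menu $S$. For every menu size, there are a choice rule and an admissible $\psi$ for which fewer subsets do not suffice.*

### 2.3 Comparison to Other Constructions

If the data satisfy classical regularity, then $q=\pi$, the intervals in (2) are disjoint, and only the chosen item is considered. This is the familiar singleton representation (see, e.g., Cheung, Lin, and Sheu, 2026, Remark 1). In general, (2) lengthens the interval of $a$ by $q(a|S)-\pi(a|S)$, which is the largest violation of classical regularity by $a$ between $S$ and a superset.

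CCMM reach the same marginals by another route. They list $S$ as $x_1\succ\cdots\succ x_m$. With $p_j=\pi(x_j|S)$, they give a set $C$ whose best element is $x_i$ the probability
$$
p_i\prod_{j>i:\ x_j\in C}\lambda_j\prod_{j>i:\ x_j\notin C}(1-\lambda_j),
\qquad\text{where}\quad
\lambda_j=\frac{q(x_j|S)-p_j}{p_1+\cdots+p_{j-1}}.
$$
Their proof is also elementary, but it has four steps that (2) removes:

1. It treats the best alternative and vanishing denominators separately.
2. It derives $\lambda_j\in[0,1]$ from the bounds on $q$.
3. It sums the products over subsets to recover $\pi$.
4. It computes the marginals and cancels the denominators to recover $q$.

In (2), the marginal is the length of the defining interval, and the choice is determined by the block containing $u$. There are no ratios, products, or special cases. The earlier rule also gives positive probability to all $2^m-1$ nonempty subsets whenever every $p_i$ is positive and every $\lambda_j$ lies in $(0,1)$.

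Finally, the intervals in (2) shorten as the menu grows, but they need not be nested. One cannot in general arrange for attention overload to hold draw by draw, that is, for the rule to be a mixture of the competition filters of Lleras, Masatlioglu, Nakajima, and Ozbay (2017). Let $a\succ b\succ c\succ d$, and let the choice probabilities be $(\tfrac12,\tfrac12,0,0)$ in $\{a,b,c,d\}$ and $(\tfrac12,0,\tfrac12)$ in $\{a,b,c\}$. These data satisfy $\succ$-Regularity. In the larger menu, $a$ or $b$ is considered with probability one. If this carried over draw by draw to the smaller menu, $c$ could not be chosen there with positive probability.

## 3 Conclusion

The characterization of attention overload follows from one uniform draw and one interval per alternative. The right endpoints of the intervals fix the choice probabilities, and their lengths fix the attention frequencies. $\succ$-Regularity is the condition that intervals of the required lengths fit inside $(0,1]$.

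## Appendix

### A.1 Proof of Corollary 1

The attention frequency of any representation is admissible, by (1) and Assumption 1. Conversely, if $\psi$ is admissible, the proof of Theorem 1 with $\psi$ in place of $q$ gives a representation with attention frequency $\psi$.

Now assume $\succ$-Regularity. The proof of Theorem 1 showed that $q$ is admissible. So is $\bar q$: the axiom gives $\bar q\ge\pi$, taking $T=S$ gives $\bar q\le F$, and enlarging $S$ only adds terms to the minimum. For any admissible $\psi$ and menus with $a\in T\subseteq S\subseteq R$,
$$
\pi(a|R)\le\psi(a|R)\le\psi(a|S)\le\psi(a|T)\le F(a|T).
$$
Maximizing over $R$ and minimizing over $T$ gives $q\le\psi\le\bar q$. ∎

### A.2 Proof of Proposition 1

Use (2) with $\psi$ in place of $q$. The intervals have at most $2|S|$ endpoints, all in $[0,1]$. One of them is $0$, since $\pi=\psi=F$ at the best alternative of $S$. Another is $1$, since $F=1$ at the worst. The endpoints therefore cut $(0,1]$ into at most $2|S|-1$ half-open pieces, and the consideration set is constant on each piece.

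The second claim is trivial for a singleton menu. For $m\ge2$, let $\mathcal D=\{S\}$, where $S$ consists of $x_1\succ\cdots\succ x_m$. Write $p_i=\pi(x_i|S)$ and $\psi_i=\psi(x_i|S)$, with $p_m=1-\sum_{i<m}p_i$ and $\psi_1=p_1$. The conditions
$$
p_i>0\quad(1\le i\le m),\qquad p_i<\psi_i<p_1+\cdots+p_i\quad(2\le i\le m)
$$
make $\psi$ admissible, and they define a nonempty open set of vectors $(p_1,\dots,p_{m-1},\psi_2,\dots,\psi_m)$ in $\mathbb R^{2m-2}$. A countable union of hyperplanes has measure zero, so this set contains a point at which the $2m-1$ numbers
$$
1,\ p_1,\dots,p_{m-1},\ \psi_2,\dots,\psi_m
$$
are linearly independent over $\mathbb Q$.

Suppose a representation with attention frequency $\psi$ gives positive probability to exactly $k$ subsets of $S$. Each of the displayed numbers is a sum of some of those $k$ probabilities. They therefore lie in a rational vector space of dimension at most $k$, which forces $k\ge2m-1$. ∎
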